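# The Fréchet function determines the law of a random persistence diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, the Fréchet function $V\mapsto \mathbb E[d^2(X,V)]$ encodes the mean and the variance of $X$ and nothing else. We prove that on the space of persistence diagrams with the Euclidean 2-Wasserstein metric it encodes the entire law. Only a second moment is required, and the diagrams may have infinitely many points. Moreover, pointwise convergence of Fréchet functions is equivalent to Wasserstein convergence of the laws. Both results extend to the $r$-Wasserstein metric over the $\ell^p$-norm for $1<p,r<\infty$. For the maximum norm, the expected $q$-th power of the distance determines the law of every random finite diagram if and only if $q/r$ is not a positive integer. As an application, we obtain a self-normalized two-sample test for relevant differences between the laws of weakly dependent diagrams, which does not involve Fréchet means.

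**MSC2020 subject classifications:** Primary 62R40, 60E10; secondary 62G10, 62R20.

**Keywords and phrases:** Assignment problems, Fréchet functions, persistence diagrams, relevant differences, self-normalization, two-sample tests, uniqueness theorems.

---

We ask how much of the law $P$ of a random persistence diagram $X$ is contained in its Fréchet function
$$F_P(V)=\mathbb E[W_r^2(X,V)].$$
Since the work of Mileyko et al. [12] and Turner et al. [15], this function has been the basic object of statistics in the Wasserstein geometry of diagrams. Krebs and Rademacher [8] use it to compare two time series of diagrams with marginal laws $P$ and $Q$. They test
$$H_0\colon (T_P-T_Q)^2\le\Delta\quad\text{vs.}\quad H_1\colon (T_P-T_Q)^2>\Delta,$$
where $T_P$ is either the Fréchet variance $\inf F_P$ or the inco-variance $\frac12\int F_P\,\mathrm dP$. Two very different populations can agree in these numbers. One would prefer the hypotheses
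$$H_0\colon D^2(P,Q)\le\Delta\quad\text{vs.}\quad H_1\colon D^2(P,Q)>\Delta$$
for a metric $D$ on laws that is still computed from Wasserstein distances. A norm of $F_P-F_Q$ is such a metric precisely if the Fréchet function determines the law.

The known theory gives little reason to expect this. It is false in every Hilbert space. Lyons [11] shows that expected distances determine the law in spaces of strong negative type, and Dubey et al. [5] use this condition to justify inference by distance profiles. Spaces of diagrams, however, are not of negative type, see Turner and Spreemann [16]. Uniqueness theorems for expected powers of a norm, valid outside a set of exceptional exponents, are due to Linde [10] and Gorin and Koldobskii [7], but they use the linear structure. For the same question on tori and spheres we refer to Gehér et al. [6].

For persistence diagrams, the closest result we know is that of van Delft and Blumberg [17]. They show that on suitable bounded subspaces a measure is determined by its values on all balls, that is, by the whole distribution of each distance. Laws of diagrams can also be separated after passing to another geometry, by the kernels of Kwitt et al. [9] or Tchitchek and Tierny [14]. Additive representations see only the mean counting measure, see Bagchi et al. [2].

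Our main result is that, for the Euclidean ground norm, the Fréchet function alone determines the law on the whole space of diagrams (Theorem 1.1). It also satisfies an analogue of Lévy's continuity theorem, without any tightness assumption (Theorem 1.2). It can therefore play the role of a characteristic function. For the maximum norm, which is used in [8], we find exactly the exponents for which uniqueness holds for finite diagrams (Theorem 1.5). These results lead to the desired test (Theorem 1.7).

The reason for uniqueness is combinatorial. The points of $V$ compete for the points of $X$ in an assignment problem. We arrange $V$ so that two of its points interact only through a chain of $k$ points of $X$ in prescribed positions. The average strength of this interaction is given by an explicit product, and this product can be inverted.

As for notation, $y_+=\max\{y,0\}$ and $y_-=(-y)_+$. Sums and differences of multisets are written $X+V$ and $X-U$, and $\#X$ counts points with multiplicity. Constants $C$ may change from line to line.

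Section 1 introduces the framework and states the results on Fréchet functions and on the test. Section 2 contains the underlying uniqueness theorem for assignment problems. The remaining proofs are collected in Section 3.

## 1. Fréchet functions and tests for persistence diagrams

We record a feature with birth $b$ and death $d$ as the point $x=(u,h)=(\frac{b+d}2,\frac{d-b}2)$ of $\mathbb H=\mathbb R\times(0,\infty)$, and call $h$ its *height*. Births may be negative. A *diagram* is a multiset in $\mathbb H$ with finitely many points above each positive height.

For $1\le p\le\infty$, the $\ell^p$-norm of the birth–death plane is a constant multiple of
$$N(u,h)=\Big(\frac{|u-h|^p+|u+h|^p}{2}\Big)^{1/p},$$
read as $|u|+|h|$ if $p=\infty$. We have $N(u,h)\ge\max\{|u|,|h|\}$, and the distance of $(u,h)\in\mathbb H$ from the diagonal is $h$.

In a partial matching of two diagrams, a pair $(x,v)$ costs $N(x-v)$ and an unmatched point costs its height. For $1\le r\le\infty$, the distance $W_r(X,V)$ is the infimum, over all partial matchings, of the $\ell^r$-norm of these costs. The choice $p=\infty$ gives the metrics of [8, 12]. Up to a constant factor, $p=r=2$ gives the metric of [15].

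Put $|X|=W_r(X,\emptyset)$ and $\mathcal D_r=\{X:|X|<\infty\}$. This space is separable, and the set $\mathcal D_{\rm fin}$ of finite diagrams is dense in it. We enumerate the points of $X$ as $x_{(1)},x_{(2)},\dots$ by decreasing height, breaking ties by increasing $u$. We write $h^*(X)$ for the largest height, with $h^*(\emptyset)=0$. The sets
$$\{\#X\ge l,\ (x_{(1)},\dots,x_{(l)})\in B\},\qquad l\ge1,\ B\subseteq\mathbb H^l\text{ Borel},\tag{1.1}$$
form a $\pi$-system of Borel sets. They generate the Borel $\sigma$-field, because $W_r(X,V)=\lim_l W_r(\{x_{(1)},\dots,x_{(l)}\},V)$.

For $q>0$, let $\mathcal P_q$ be the set of laws on $\mathcal D_r$ with $\int|X|^q\,P(\mathrm dX)<\infty$, and define
$$F_{P,q}(V)=\int W_r^q(X,V)\,P(\mathrm dX),\qquad F_P=F_{P,2}.$$

### 1.1. A uniqueness theorem and a continuity theorem

**Theorem 1.1 (Uniqueness).** *Let $1<p,r<\infty$, $q>0$ and $P,Q\in\mathcal P_{\max\{q,r\}}$. If $F_{P,q}=F_{Q,q}$ on $\mathcal D_{\rm fin}$, then $P=Q$. If $q=r$, it suffices that $F_{P,r}-F_{Q,r}$ is constant on $\mathcal D_{\rm fin}$.*

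There is no restriction on the number, the location or the multiplicities of the points. For $P,Q\in\mathcal P_r$, let $\mathcal W_r(P,Q)$ be the infimum of $\mathbb E[W_r^r(X,Y)]^{1/r}$ over all couplings of $X\sim P$ and $Y\sim Q$.

**Theorem 1.2 (Continuity).** *Let $1<p,r<\infty$ and $P,P_1,P_2,\ldots\in\mathcal P_r$. Then $\mathcal W_r(P_n,P)\to0$ if and only if $F_{P_n,r}(V)\to F_{P,r}(V)$ for every $V\in\mathcal D_{\rm fin}$.*

Tightness is not assumed, although bounded subsets of $\mathcal D_r$ need not be relatively compact. The dual form of Theorem 1.1 says that linear combinations of distances approximate every continuous statistic.

**Corollary 1.3.** *Let $1<p,r<\infty$ and $q>0$, and let $K\subseteq\mathcal D_r$ be compact. The functions $W_r^q(\cdot,V)$, $V\in\mathcal D_{\rm fin}$, span a dense subspace of $C(K)$.*

*Proof.* Let a finite signed measure $\rho$ on $K$ annihilate these functions. As $H\to\infty$, we have $H^{-q}W_r^q(\cdot,\{(0,H)\})\to1$ uniformly on $K$, so $\rho(K)=0$. Hence $\rho$ is a multiple of the difference of two laws, and it vanishes by Theorem 1.1. The Hahn–Banach theorem gives the claim. ∎

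*Remark 1.4.* For $q=r$, neither the cardinality nor the heights of the diagrams $V$ in Theorem 1.1 can be bounded. Both examples below follow from formula (3.1).

- Let $X_j$ consist of $j$ copies of one point. Then $\delta_{X_{M+1}}$ and $\frac12(\delta_{X_M}+\delta_{X_{M+2}})$ are not distinguished by any $V$ with $\#V\le M$.
- Let $x=(0,1)$ and $y=(L,1)$ with $L>2(1+H)$. Then $\frac12(\delta_\emptyset+\delta_{\{x,y\}})$ and $\frac12(\delta_{\{x\}}+\delta_{\{y\}})$ are not distinguished by any $V$ with $h^*(V)\le H$.

Our proof uses diagrams $V$ with very long bars and negative births, even if all births in the data are nonnegative.

### 1.2. The exceptional exponents of the maximum norm

**Theorem 1.5.** *Let $1\le p,r\le\infty$ and $q>0$.*

*(a) Suppose that $q/r\notin\{1,2,\dots\}$, which includes the case $r=\infty$. If $P,Q\in\mathcal P_q$ satisfy $P(\mathcal D_{\rm fin})=1$ and $F_{P,q}=F_{Q,q}$ on $\mathcal D_{\rm fin}$, then $P=Q$.*

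*(b) Suppose that $p=\infty$ and $q/r\in\{1,2,\dots\}$. Then there are laws $P,Q$ on $\mathcal D_{\rm fin}$ with disjoint finite supports such that $F_{P,q}=F_{Q,q}$ on $\mathcal D_r$.*

Thus, for the maximum norm and finite diagrams, $F_P$ determines $P$ exactly when $r\notin\{1,2\}$. The exceptional exponents are those familiar from $L^r$-spaces [7, 10]. Theorem 1.1 says that they all disappear when $1<p,r<\infty$. In particular, the two common versions of $W_2$ are bi-Lipschitz equivalent, but only one has a Fréchet function that determines the law.

We leave open the remaining boundary cases. These include infinite diagrams for $p=\infty$, and integer $q$ for $r=1$, $p<\infty$.

### 1.3. A test statistic for relevant differences of laws

Fix a law $\pi\in\mathcal P_2$ with full support, for instance a discrete law on a countable dense set of finite diagrams. Let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$, and put
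$$\Phi(X)=W_r^2(X,\cdot)-W_r^2(\emptyset,\cdot)\in L^2(\pi),\qquad D=D(P,Q)=\|F_P-F_Q\|_\pi .$$
Distances to random reference objects have been used as features before, see Wu et al. [18]. The new point is that the mean of these features identifies the law.

We observe $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ from independent stationary sequences of diagrams with marginal laws $P$ and $Q$.

*Assumption 1.6.*

(1) *Moments.* $P,Q\in\mathcal P_4$.

(2) *Weak dependence.* $X_t=f(\epsilon_t,\epsilon_{t-1},\dots)$ for a measurable $f$ and i.i.d. innovations, and
$$\sum_{k\ge1}\mathbb E[W_r^4(X_0,X_0^{(k)})]^{1/4}<\infty.$$
Here $X_t^{(k)}$ arises from $X_t$ by replacing $\epsilon_{t-k},\epsilon_{t-k-1},\dots$ with independent copies. The same holds for $(Y_t)_t$.

(3) *Metric.* Either $1<p,r<\infty$ and $P,Q\in\mathcal P_r$, or $r\notin\{1,2\}$ and the diagrams are almost surely finite.

For Čech diagrams with $p=\infty$ and $r>4$, these conditions follow from parts (1)–(3) of Assumption 1.1 in [8]; see the first step in the proof of Theorem 1.2 there. Part (4) of that assumption, on unique estimators of the Fréchet means and their rate, is not needed.

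We use the self-normalization of Dette et al. [3], as in [8]. Let $\nu$ be a probability measure on $(0,1)$, and define
$$\widehat D_{m,n}(s)=\Big\|\frac1m\sum_{i\le ms}\Phi(X_i)-\frac1n\sum_{j\le ns}\Phi(Y_j)\Big\|_\pi,\qquad \widehat D_{m,n}=\widehat D_{m,n}(1),$$
$$\widehat V_{m,n}=\Big\{\int_0^1\big(\widehat D_{m,n}^2(s)-s^2\widehat D_{m,n}^2\big)^2\,\nu(\mathrm ds)\Big\}^{1/2}.$$
For a standard Brownian motion $B$, put $\mathbb V=\{\int_0^1s^2(B(s)-sB(1))^2\,\nu(\mathrm ds)\}^{1/2}$. Let $w_{1-\alpha}$ be the $(1-\alpha)$-quantile of $B(1)/\mathbb V$.

**Theorem 1.7.** *Let Assumption 1.6 hold, and let $m,n\to\infty$ with $m/(m+n)\to\tau\in(0,1)$.*

*(a) $D(P,Q)=0$ if and only if $P=Q$. If $r=2$ and $1<p<\infty$, then $D$ and $\mathcal W_2$ induce the same topology on $\mathcal P_2$.*

*(b) Let $\Gamma_X$ and $\Gamma_Y$ be the long-run variances of $\langle F_P-F_Q,\Phi(X_t)\rangle_\pi$ and $\langle F_P-F_Q,\Phi(Y_t)\rangle_\pi$. With $\xi=2\{\Gamma_X/\tau+\Gamma_Y/(1-\tau)\}^{1/2}$,*
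$$\sqrt{m+n}\,\big(\widehat D_{m,n}^2-D^2,\ \widehat V_{m,n}\big)\Rightarrow\xi\,\big(B(1),\mathbb V\big).$$

*(c) For every $\Delta>0$,*
$$\lim_{m,n\to\infty}\mathbb P\big(\widehat D_{m,n}^2>\Delta+w_{1-\alpha}\widehat V_{m,n}\big)=\begin{cases}1,&D^2>\Delta,\\ \alpha,&D^2=\Delta\text{ and }\xi>0,\\0,&D^2<\Delta.\end{cases}$$

## 2. Mathematical background: a uniqueness theorem for assignment problems

Consider $M$ *bidders* with measurable value functions $g_1,\dots,g_M\colon\mathbb H\to[0,\infty)$. The value of the assignment problem on a diagram $X$ is
$$A(X;g_1,\dots,g_M)=\sup\sum_{j\in I}g_j(x_j).$$
The supremum runs over all $I\subseteq\{1,\dots,M\}$ and all choices of distinct elements $x_j$, $j\in I$, of the multiset $X$.

Given $t\in\mathbb R$, the *slope* of $x=(u,h)$ is $s(x)=(u-t)/h$. A finite family $\gamma_1,\dots,\gamma_M$ of bounded functions on $\mathbb R$, with repetitions allowed, is *admissible* if
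$$\gamma_j=(\ell_j-\varphi)_+ ,$$
where each $\ell_j$ is affine and the common function $\varphi$ is a maximum of finitely many affine functions. We write $A_t(X;\gamma_1,\dots,\gamma_M)$ for the assignment value when bidder $j$ values $x$ at $h\,\gamma_j(s(x))$. In Section 3.1 these functionals arise as limits of rescaled differences of Wasserstein costs.

**Theorem 2.1.** *Let $\rho$ be a finite signed measure on $\mathcal D_r$ with $\rho(\mathcal D_r)=0$ and $\int h^*\,\mathrm d|\rho|<\infty$. Suppose that*
$$\int A_t(X;\gamma_1,\dots,\gamma_M)\,\rho(\mathrm dX)=0$$
*for all $t\in\mathbb R$ and all admissible families. Then $\rho=0$.*

Let $\mathcal Z$ be the vector space of $|\rho|$-integrable functions with $\rho$-integral zero. It is closed under dominated convergence.

We call the distinct locations of the points of $X$ its *sites*. Two sites have the same slope for at most one $t$. By Fubini's theorem, Lebesgue-almost every $t$ is therefore *regular*, meaning that for $|\rho|$-almost every $X$ all sites have different slopes. For regular $t$ we only consider such $X$.

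Fix a regular $t$ and integers $k,n_1,\dots,n_k\ge1$. Let $\Sigma_k=\{s\in\mathbb R^k:s_1<\dots<s_k\}$. Let $\mathcal T(X)$ be the set of tuples $(x_1,\dots,x_k)$ of sites of $X$ whose slopes form a vector $s\in\Sigma_k$ and whose multiplicities are exactly $n_1,\dots,n_k$.

For such a tuple, let $h_1,\dots,h_k$ be the heights, and set $s_0=-\infty$ and $s_{k+1}=h_0=h_{k+1}=\infty$. For $0\le i\le k$, let $m_i$ be the largest height of a site with slope in the *gap* $(s_i,s_{i+1})$. If there is no such site, put $m_i=0$.

**Proposition 2.2 (Chain formula).** *Under the conditions of Theorem 2.1, let $f\in C_c(\Sigma_k)$ and $a,b\in(0,1)^k$, and put $a_0=b_{k+1}=1$. Then*
$$J(X)=\sum_{\mathcal T(X)}\frac{f(s)}{h_1\cdots h_k}\prod_{i=0}^k\big(\min\{a_ih_i,\,b_{i+1}h_{i+1}\}-m_i\big)_+\tag{2.1}$$
*belongs to $\mathcal Z$. The sum has finitely many nonzero terms, and $|J|\le Ch^*$ with $C$ independent of $a$ and $b$.*

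The proposition is proved in Section 3.4. We now deduce the theorem from it.

*Proof of Theorem 2.1.* *Step 1. The product is a distribution function.* Fix a regular $t$ and $k,n_1,\dots,n_k$. Define a measure $\Lambda_X$ on $\Sigma_k\times(0,1)^{2k}$ by
$$\int\Theta\,\mathrm d\Lambda_X=\sum_{\mathcal T(X)}\frac1{h_1\cdots h_k}\int\Theta\Big(s,\Big(\frac{\lambda_{j-1}}{h_j},\frac{\lambda_j}{h_j}\Big)_{j=1}^k\Big)\prod_{i=0}^k\mathbf 1\{m_i<\lambda_i<\min\{h_i,h_{i+1}\}\}\,\mathrm d\lambda,$$
where $\lambda=(\lambda_0,\dots,\lambda_k)$. If $\Theta$ is the product of $f$ and the indicator of $\prod_j(0,b_j)\times(0,a_j)$, this integral is $J(X)$.

Letting all $a_j,b_j\uparrow1$ gives $\Lambda_X(K\times(0,1)^{2k})\le C_Kh^*(X)$ for compact $K\subset\Sigma_k$. Hence $\int\Lambda_X\,\rho(\mathrm dX)$ is a finite signed measure on each $K\times(0,1)^{2k}$. It vanishes by Proposition 2.2, because distribution functions determine finite signed measures.

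The $2k$ ratios above determine $(h_1,\dots,h_k,\lambda_0,\dots,\lambda_k)$ up to a common positive factor. Consequently,
$$X\mapsto\int\Theta\,\mathrm d\Lambda_X\quad\text{belongs to }\mathcal Z\tag{2.2}$$
for every bounded Borel function $\Theta(s,h,\lambda)$ that is invariant under a common scaling of $(h,\lambda)$ and vanishes for $s$ outside a compact subset of $\Sigma_k$.

*Step 2. The law up to dilations.* Let $\Psi$ be a bounded Borel function on $\mathcal D_r$ that is invariant under dilations with centre $(t,0)$. Such dilations preserve slopes and multiply all heights by a constant. For $\theta\in(0,1)$, let $X^\theta$ consist of the points of $X$ of height at least $\theta h^*(X)$. We claim that
$$h^*(X)\,\Psi(X^\theta)\in\mathcal Z.\tag{2.3}$$

Given $(s,h)$, let $Y$ be the diagram with slopes $s_j$, heights $h_j$ and multiplicities $n_j$, and let $\bar h=\max_{1\le j\le k}h_j$. For $0<\beta<\theta$, apply (2.2) to
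$$\Theta=\Psi(Y)\,\mathbf 1_K(s)\,\mathbf 1\{\min_jh_j\ge\theta\bar h\}\,\frac{h_1\cdots h_k}{\bar h^k}\prod_{i=0}^k\frac1\beta\mathbf 1\Big\{\theta-\beta<\frac{\lambda_i}{\bar h}<\theta\Big\}.$$
A tuple contributes only if $m_i<\theta\bar h\le h_j$ for all $i$ and $j$. In that case $\bar h=h^*(X)$, and the tuple lists exactly the sites of $X^\theta$. So at most one tuple contributes, and its contribution is
$$h^*(X)\,\Psi(X^\theta)\,\mathbf 1_K(s)\prod_{i=0}^k\min\Big\{1,\frac{\theta-m_i/\bar h}{\beta}\Big\}.$$
Let $\beta\to0$, exhaust $\Sigma_k$ by compact sets, and sum over $k$ and $n_1,\dots,n_k$. Every nonempty $X$ is counted exactly once, and all limits are dominated by $\|\Psi\|_\infty h^*$. This proves (2.3).

*Step 3. Moving the centre.* Fix $l\ge1$ and $w_1,\dots,w_l\in\mathbb R^2$. Dilations preserve the enumeration of the points, so (2.3) applies to
$$\Psi(X)=\mathbf 1\Big\{\#X\ge l,\ \sum_{i=1}^l\langle w_i,x_{(i)}-(t,0)\rangle\le0\Big\}.$$
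For every $X$ we have $\Psi(X^\theta)=\Psi(X)$ once $\theta$ is small. Hence $h^*\Psi\in\mathcal Z$.

Let $\mu_l$ be the image of $h^*\mathbf 1\{\#X\ge l\}\rho$ under $X\mapsto(x_{(1)},\dots,x_{(l)})$. We have shown that
$$\mu_l\Big\{z\in\mathbb R^{2l}:\langle w,z\rangle\le t\sum_{i=1}^lw_{i,1}\Big\}=0$$
for all $w$ and almost all $t$. If $\sum_iw_{i,1}\ne0$, the image of $\mu_l$ under $\langle w,\cdot\rangle$ therefore vanishes. So the Fourier transform of $\mu_l$ vanishes on a dense set, and $\mu_l=0$.

Since $h^*$ is the height of $x_{(1)}$, we may divide by it. Thus $\rho$ vanishes on the sets (1.1). Together with $\rho(\mathcal D_r)=0$, this gives $\rho=0$. ∎

## 3. Mathematical details

For $r<\infty$, define the *gain* of matching $x$ with $v$, and the maximal total gain, by
$$g(x,v)=h_x^r+h_v^r-N(x-v)^r,\qquad G(X,V)=A\big(X;(g(\cdot,v)_+)_{v\in V}\big).$$
Here $h_x$ and $h_v$ are the heights of $x$ and $v$. For $V\in\mathcal D_{\rm fin}$,
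$$W_r^r(X,V)=|X|^r+|V|^r-G(X,V).\tag{3.1}$$
We abbreviate $\omega(h)=h+h^r$ and $\kappa=r(p-1)$. Lemmas 3.1–3.3 are stated and proved in Section 3.5.

### 3.1. Uniqueness and continuity

*Proof of Theorem 1.1.* *Step 1. Reduction to $q=r$.* Suppose that $F_{P,q}=F_{Q,q}$ on $\mathcal D_{\rm fin}$. Put $\beta=q/r$ and $Z=W_r^r(X,V)$. By Lemma 3.3 and dominated convergence, $(c+Z)^\beta$ has the same expectation under $P$ and $Q$ for every $c>0$. As $c\to\infty$,
$$\frac{(c+Z)^\beta-c^\beta}{\beta c^{\beta-1}}\to Z.$$
For $c\ge1$, the left-hand side is bounded by the integrable variable $Z(1+Z)^{(\beta-1)_+}$. Hence $F_{P,r}=F_{Q,r}$ on $\mathcal D_{\rm fin}$.

From now on we only assume that $F_{P,r}-F_{Q,r}$ is constant on $\mathcal D_{\rm fin}$. Let $\rho=P-Q$, and define $\mathcal Z$ as in Section 2. Comparing (3.1) at $V$ and at $\emptyset$ shows that $G(\cdot,V)\in\mathcal Z$ for all finite $V$. The function $\omega(h^*)$ is $|\rho|$-integrable, and a multiple of it dominates all limits below.

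*Step 2. Many copies of a point act as a price.* Let $R\subset\mathbb H$ be finite, and put $g_R=\max_{v\in R}g(\cdot,v)_+$. We show that, for $V=\{v_1,\dots,v_M\}$,
$$A\big(\,\cdot\,;\big((g(\cdot,v_j)-g_R)_+\big)_{j\le M}\big)\in\mathcal Z.\tag{3.2}$$
Let $LR$ be the diagram with $L$ copies of each point of $R$. Let $\eta_L$ be the $L$-th largest value of $g_R$ on $X$, with $\eta_L=0$ if $\#X<L$. By Lemma 3.2(a), $\eta_L\to0$. For every finite submultiset $U$ of $X$,
$$\sum_{x\in U}g_R(x)-\#U\,\eta_L\le G(X,LR)-G(X-U,LR)\le\sum_{x\in U}g_R(x).\tag{3.3}$$
The upper bound follows by deleting $U$ from a matching.

For the lower bound, start from a matching of $X-U$ and insert the points $x\in U$ with $g_R(x)>0$ one at a time. Match $x$ to a copy of a point $v\in R$ that attains $g_R(x)$. If all $L$ copies are occupied, one occupant $y$ has $g(y,v)\le g_R(y)\le\eta_L$, and we replace it by $x$. Each insertion gains at least $g_R(x)-\eta_L$, which proves (3.3).

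Next, we have
$$G(X,LR+V)=\sup\Big\{\sum_{j\in I}g(x_j,v_j)+G(X-\{x_j:j\in I\},LR)\Big\},$$
where the supremum runs over all partial assignments of points of $X$ to $V$. By (3.3), the difference $G(X,LR+V)-G(X,LR)$ lies within $M\eta_L$ of the functional in (3.2). This difference belongs to $\mathcal Z$ and is bounded by $C\omega(h^*)$. Letting $L\to\infty$ gives (3.2).

*Step 3. Clusters of high points.* Fix $t$ and an admissible family $\gamma_j=(\ell_j-\varphi)_+$. Write $\varphi=\max_{\ell\in\mathcal L}\ell$ for a finite set $\mathcal L$ of affine functions. The $\gamma_j$ are bounded, so for a large constant $c_0>0$ we can add all $\ell_j-c_0$ to $\mathcal L$ without changing $\varphi$.

For $0<\varepsilon\le1$ and large $H$, associate with $\ell(s)=a_\ell+e_\ell s$ the point
$$v(\ell)=\Big(t+\frac{\varepsilon e_\ell}{\kappa},\ H+\frac{\varepsilon a_\ell}{r(r-1)}\Big).$$
Apply (3.2) with $R=\{v(\ell):\ell\in\mathcal L\}$ and $v_j=v(\ell_j)$. It shows that the assignment value for the functions
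$$g_j^{H,\varepsilon}=\varepsilon^{-1}H^{2-r}\big(g(\cdot,v(\ell_j))-g_R\big)_+$$
belongs to $\mathcal Z$.

The points $v(\ell_j)$ and $v(\ell_j-c_0)\in R$ lie on one vertical line, at distance $\varepsilon c_0/(r(r-1))$. Integrating Lemma 3.2(c) along this segment gives $g_j^{H,\varepsilon}(x)\le C\omega(h)$, uniformly in $x$, $\varepsilon$ and large $H$.

For fixed $x$ and $\varepsilon$, Lemma 3.2(b) shows that $g(x,v(\ell))>0$ for large $H$, and that
$$g(x,v(\ell))-g(x,(t,H))=\varepsilon H^{r-2}\Big(h\,\ell(s(x))-\frac{\varepsilon e_\ell^2}{2\kappa}+o(1)\Big).$$
Hence $\lim_{\varepsilon\to0}\lim_{H\to\infty}g_j^{H,\varepsilon}(x)=h\,\gamma_j(s(x))$. Two applications of Lemma 3.1 and dominated convergence give $A_t(\cdot;\gamma_1,\dots,\gamma_M)\in\mathcal Z$. Theorem 2.1 now yields $\rho=0$. ∎

*Proof of Theorem 1.2.* Minkowski's inequality gives
$$|F_{P,r}(V)^{1/r}-F_{Q,r}(V)^{1/r}|\le\mathcal W_r(P,Q),\tag{3.4}$$
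which proves one implication. For the other, let $X_n\sim P_n$ and $X\sim P$. It suffices to show that every subsequence has a further subsequence along which $\mathcal W_r(P_n,P)\to0$.

*Step 1. A vague limit.* Taking $V=\emptyset$ gives $\mathbb E|X_n|^r\to\mathbb E|X|^r$. In particular, the expected number of points of $X_n$ in a compact subset of $\mathbb H$ is bounded. The $X_n$ are thus tight as point processes on $\mathbb H$ in the vague topology.

Passing to a subsequence and using Skorokhod's representation, we may assume that almost surely $X_n\to X'$ vaguely and $|X_n|\to Z<\infty$. Lower semicontinuity and Fatou's lemma give
$$|X'|\le Z,\qquad\mathbb E[Z^r]\le\mathbb E|X|^r.\tag{3.5}$$

*Step 2. Identification.* Let $V$ be finite. By Lemma 3.2(a), deleting all points of height at most $\eta$ changes $G(\cdot,V)$ by at most $C\omega(\eta)$. The remaining points of the $X_n$ that have positive gain with some $v\in V$ lie in a common compact subset of $\mathbb H$, because $\sup_n|X_n|<\infty$. Hence $G(X_n,V)\to G(X',V)$ almost surely.

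Lemma 3.2(a) also gives $G(X_n,V)\le C(1+|X_n|^{r-1})$, so these variables are uniformly integrable. By (3.1) and the hypothesis, $\mathbb EG(X',V)=\mathbb EG(X,V)$. The Fréchet functions of order $r$ of $X'$ and $X$ thus differ by a constant. Theorem 1.1 gives $X'\sim P$, and then (3.5) forces $Z=|X'|$ almost surely.

*Step 3. Convergence in $W_r$.* Vague convergence and $|X_n|\to|X'|$ imply $W_r(X_n,X')\to0$, as observed by Divol and Lacombe [4]. Indeed, choose a compact rectangle in $\mathbb H$ with no point of $X'$ on its boundary, such that the points of $X'$ outside it satisfy $\sum h^r<\varepsilon$. The points of $X_n$ inside converge to those of $X'$, and therefore the sums of $h^r$ outside converge as well. Thus $\limsup_nW_r^r(X_n,X')\le2\varepsilon$.

Finally, $|X_n|^r\to|X'|^r$ in $L^1$ by Scheffé's lemma. So $W_r^r(X_n,X')\le(|X_n|+|X'|)^r$ is uniformly integrable, and its expectation tends to zero. ∎

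### 3.2. Exceptional exponents

*Proof of Theorem 1.5.* *Part (a), Step 1.* We show that $W_r(X,V)$ has the same law under $P$ and $Q$ for every finite $V$.

Let $r<\infty$, $\beta=q/r$ and $Z=W_r^r(X,V)$. By Lemma 3.3, the function $c\mapsto\mathbb E[(c+Z)^\beta]$ on $(0,\infty)$ is the same under both laws. Differentiate it $j>\beta$ times. Since $\beta$ is not an integer, we obtain a nonzero multiple of
$$\mathbb E[(c+Z)^{\beta-j}]=\frac1{\Gamma(j-\beta)}\int_0^\infty e^{-c\lambda}\lambda^{j-\beta-1}\,\mathbb E[e^{-\lambda Z}]\,\mathrm d\lambda .$$
Applying the uniqueness of Laplace transforms twice, we recover the law of $Z$.

If $r=\infty$, Lemma 3.3 shows that $\mathbb E[\max\{c,W_\infty^q(X,V)\}]$ is the same under both laws. Its right derivative in $c$ is $\mathbb P(W_\infty^q(X,V)\le c)$.

*Part (a), Step 2.* By Step 1, $P$ and $Q$ agree on all balls with a finite centre, and on $\{\emptyset\}$. This is the kind of situation studied in [17]. We give a direct argument, since we have no bound on the number or the location of the points.

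Let $k\ge1$, let $f\in C_c(\mathbb H^k)$ be symmetric, and put
$$I_\varepsilon(X)=\varepsilon^{-2k}\int f(v)\,\mathbf 1\{W_r(X,\{v_1,\dots,v_k\})<\varepsilon\}\,\mathrm dv.$$
By Fubini's theorem, $I_\varepsilon$ has the same integral under $P$ and $Q$.

Let $2\varepsilon$ be smaller than all heights occurring in the support of $f$. If the integrand is nonzero, each $v_i$ is matched to a point of $X$ within distance $\varepsilon$, and all other points of $X$ have height less than $\varepsilon$. So $v$ is within $\varepsilon$ of a permutation of $(x_{(1)},\dots,x_{(k)})$.

It follows that $I_\varepsilon$ is uniformly bounded, and that it vanishes eventually if $\#X\ne k$. If $\#X=k$, it converges to $c_k\,o(X)f(x_{(1)},\dots,x_{(k)})$. Here $c_k>0$ is the volume of a unit ball, and $o(X)\ge1$ is the number of distinct orderings of $X$. As $f$ is arbitrary, $P$ and $Q$ agree on the Borel subsets of $\{\#X=k\}$. Since $P(\mathcal D_{\rm fin})=1$, we get $P=Q$.

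*Part (b).* Let $q=kr$. For $p=\infty$, the inequality $g(x,v)>0$ implies $|u_x-u_v|+|h_x-h_v|<h_x+h_v$, and hence $|u_x-u_v|<2h_x$. Therefore no $v$ has positive gain with two of the points $x_i=(5i,1)$, $0\le i\le k$. For $X_I=\{x_i:i\in I\}$ and finite $V$, formula (3.1) takes the form
$$W_r^r(X_I,V)=|V|^r+\sum_{i=0}^kc_i(V)\,\mathbf 1\{i\in I\}.$$
Thus $W_r^q(X_I,V)$ is a polynomial of degree at most $k$ in $k+1$ indicators. This gives $\sum_I(-1)^{\#I}W_r^q(X_I,V)=0$, and by continuity the identity holds for all $V\in\mathcal D_r$. Take $P$ and $Q$ uniform on the $X_I$ with $\#I$ even and odd, respectively. ∎

### 3.3. Two-sample test for laws

*Proof of Theorem 1.7.* *Part (a).* The function $F_P^{1/2}$ is 1-Lipschitz, and $\pi$ has full support. Hence $D=0$ implies $F_P=F_Q$, and Theorem 1.1 or Theorem 1.5 gives $P=Q$.

Now let $r=2$ and $1<p<\infty$. If $D(P_n,P)\to0$, then $F_{P_n}^{1/2}\to F_P^{1/2}$ in $\pi$-probability. By the Lipschitz property and the full support, the convergence is pointwise, so Theorem 1.2 applies. Conversely, (3.4) gives
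$$|F_P(V)-F_Q(V)|\le\mathcal W_2(P,Q)\big(2|V|+F_P(\emptyset)^{1/2}+F_Q(\emptyset)^{1/2}\big),$$
so convergence in $\mathcal W_2$ implies convergence in $D$.

*Part (b).* We have $\|\Phi(X)-\Phi(X')\|_\pi\le W_r(X,X')(|X|+|X'|+C)$. Put $U_t=\Phi(X_t)-\mathbb E\Phi(X_0)$, and define $U_t^{(k)}$ in the same way from $X_t^{(k)}$. By the Cauchy–Schwarz inequality,
$$\sum_k\mathbb E[\|U_0-U_0^{(k)}\|_\pi^2]^{1/2}<\infty.\tag{3.6}$$
Since $U_k^{(k)}$ is independent of $U_0$, it follows that $\sum_k|\mathbb E\langle U_0,U_k\rangle_\pi|<\infty$. So a sum of $j$ consecutive $U_t$ has second moment at most $Cj$. Decomposing partial sums into dyadic blocks yields
$$\mathbb E\max_{j\le m}\Big\|\sum_{i\le j}U_i\Big\|_\pi^2\le Cm\log^2(2m).$$
The same bounds hold for the second sample.

Put $\mu=F_P-F_Q$ and
$$Z(s)=\frac1m\sum_{i\le ms}\Phi(X_i)-\frac1n\sum_{j\le ns}\Phi(Y_j)-s\mu .$$
Then $\sup_s\|Z(s)\|_\pi^2=o_{\mathbb P}((m+n)^{-1/2})$, and
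$$\widehat D_{m,n}^2(s)-s^2D^2=2s\langle\mu,Z(s)\rangle_\pi+\|Z(s)\|_\pi^2 .$$
By Theorem A.1 of Aue et al. [1], the normalized partial sums of a centred, square-integrable, real Bernoulli shift with summable $L^2$-coupling distances converge weakly to a Brownian motion scaled by the square root of the long-run variance. By (3.6), this applies to $\langle\mu,U_t\rangle_\pi$, and likewise to the second sample. The samples are independent, so
$$\sqrt{m+n}\,\big(\widehat D_{m,n}^2(s)-s^2D^2\big)_{s\in[0,1]}\Rightarrow(\xi sB(s))_{s\in[0,1]}.$$
The continuous mapping theorem gives (b).

*Part (c).* By (b), $\widehat D_{m,n}^2\to D^2$ and $\widehat V_{m,n}\to0$ in probability. This settles the cases $D^2\ne\Delta$. If $D^2=\Delta$ and $\xi>0$, then $(\widehat D_{m,n}^2-\Delta)/\widehat V_{m,n}\Rightarrow B(1)/\mathbb V$. This limit has a continuous law, because $\mathbb V$ is positive and independent of $B(1)$. ∎

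### 3.4. The chain formula

*Proof of Proposition 2.2.* Choose $\delta>0$ such that $\sigma_{j+1}-\sigma_j\ge3\delta$ for all $\sigma$ in the support of $f$. Let $0<4\varepsilon<\eta<\delta$.

*Step 1. The bidders.* For $1\le j\le k$ define
$$\varphi_j^\pm(z)=\frac{1-b_j}\eta(z+\eta)_\pm+\frac{z_\pm}\varepsilon+\frac{1-a_j}\eta(z-\eta)_\pm .$$
These functions are convex and piecewise affine, and $\varphi_j^+-\varphi_j^-$ is affine. Given $\sigma\in\mathbb R^k$, put
$$e_i(s)=1-\sum_{j\le i}\varphi_j^-(s-\sigma_j)-\sum_{j>i}\varphi_j^+(s-\sigma_j),\qquad0\le i\le k,$$
and
$$\gamma_i=(e_i)_+,\qquad\zeta_j=\Big(1+\frac{e_{j-1}+e_j}2\Big)_+ .$$
Let $\mathcal B$ be the family consisting of $\gamma_0,\dots,\gamma_k$ and $n_j-1$ copies of each $\zeta_j$. It has $M=1+\sum_jn_j$ members. With $\varphi=\sum_j\varphi_j^+(\cdot-\sigma_j)$, every $e_i+\varphi$ is affine. Moreover $\gamma_i\le1$ and $\zeta_j\le2$. So $\mathcal B$ and all its subfamilies are admissible.

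Let $\sigma\in\operatorname{supp}f$, and put $\sigma_0=-\infty$, $\sigma_{k+1}=\infty$ and $Z_j=[\sigma_j-4\varepsilon,\sigma_j+4\varepsilon]$. The definitions give the following properties.

(i) $\gamma_i$ vanishes outside $(\sigma_i-\varepsilon,\sigma_{i+1}+\varepsilon)$, and $\zeta_j$ vanishes outside $Z_j$.

(ii) $e_j$ is strictly increasing on $(-\infty,\sigma_j+\eta]$ and equals $1$ on $[\sigma_j+\eta,\sigma_j+2\delta]$. Symmetrically, $e_{j-1}$ equals $1$ on $[\sigma_j-2\delta,\sigma_j-\eta]$ and is strictly decreasing on $[\sigma_j-\eta,\infty)$.

We measure the interaction of the two outer bidders by the second difference
$$S_\varepsilon(X,\sigma)=A_t(X;\mathcal B-\gamma_0)+A_t(X;\mathcal B-\gamma_k)-A_t(X;\mathcal B)-A_t(X;\mathcal B-\gamma_0-\gamma_k).$$
Second differences of assignment values go back to Shapley [13]. Adding $\gamma_0$ raises an assignment value by at most $h^*$, so $|S_\varepsilon|\le h^*$. By the hypothesis and Fubini's theorem,
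$$I_{\varepsilon,\eta}(X)=\varepsilon^{-k}\int f(\sigma)\,S_\varepsilon(X,\sigma)\,\mathrm d\sigma$$
belongs to $\mathcal Z$. We will show that $|I_{\varepsilon,\eta}|\le Ch^*$ and that $\lim_{\eta\to0}\lim_{\varepsilon\to0}I_{\varepsilon,\eta}=J$.

We say that the problem *splits* if the bidders can be divided into two groups, one containing $\gamma_0$ and the other $\gamma_k$, that can be confined to disjoint sets of points without changing any of the four values. Each value is then a sum over the two groups, and the second difference is zero.

*Step 2. A uniform bound.* The *shortlist* of a bidder consists of its $M$ most valuable points among those of positive value, or of all of these if there are fewer. Ties are broken arbitrarily. In each of the four problems we may confine every bidder to its shortlist, because the other bidders occupy at most $M-1$ points.

Suppose that the shortlist of $\gamma_j$ has no point with slope in $Z_j$. By (i), the bidders $\gamma_j,\zeta_{j+1},\dots,\gamma_k$ then use only slopes greater than $\sigma_j+4\varepsilon$, and the other bidders use none of these. So the problem splits. By symmetry, it also splits if the shortlist of $\gamma_{j-1}$ has no point with slope in $Z_j$.

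Now let $\sigma\in\operatorname{supp}f$ and $S_\varepsilon(X,\sigma)\ne0$, and fix $j$. The shortlist of $\gamma_j$ contains a point $x$ with slope in $Z_j$. Let $z$ be the first site with slope in $Z_j$, in the enumeration of $X$.

A site that precedes $z$ is at least as high as $x$. If its slope lies in $(\sigma_j+4\varepsilon,\sigma_j+2\delta]$, then by (ii) it is strictly more valuable to $\gamma_j$ than $x$. There are therefore fewer than $M$ such sites. The same argument with $\gamma_{j-1}$ applies to $[\sigma_j-2\delta,\sigma_j-4\varepsilon)$.

Call a site $z$ *prominent* if fewer than $2M$ of the sites preceding it have a slope within $\delta$ of $s(z)$. We have shown that each $\sigma_j$ is within $4\varepsilon$ of the slope of a prominent site.

An interval of length $\delta$ contains the slopes of at most $2M$ prominent sites, since among $2M+1$ of them the last would not be prominent. Hence, on $\operatorname{supp}f$, the function $S_\varepsilon(X,\cdot)$ vanishes outside at most $C$ cubes $s+[-4\varepsilon,4\varepsilon]^k$, where the coordinates of $s$ are slopes of prominent sites. The constant depends only on $\operatorname{supp}f$, $\delta$, $k$ and $M$. The set of centres can be chosen independently of $\varepsilon,\eta,a,b$. Consequently,
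$$|I_{\varepsilon,\eta}(X)|\le C\,h^*(X)\tag{3.7}$$
with $C$ independent of $\varepsilon,\eta,a,b$.

*Step 3. The limiting problem.* Fix $X$ and $\eta$. For small $\varepsilon$ the cubes are disjoint, and only those with centre in $\operatorname{supp}f$ meet $\operatorname{supp}f$. Consider such a cube, belonging to sites $x_1,\dots,x_k$. Substitute $\sigma_j=s_j+\varepsilon y_j/h_j$, so that $|y_j|\le4h_j$ and $\varepsilon^{-k}\mathrm d\sigma=\mathrm dy/(h_1\cdots h_k)$.

As $\varepsilon\to0$, the value of each point to each bidder converges. The limits are as follows.

- The site $x_j$ has value $(b_jh_j-(y_j)_-)_+$ for $\gamma_{j-1}$ and $(a_jh_j-(y_j)_+)_+$ for $\gamma_j$. It has value zero for the other $\gamma_i$.
- The bidder $\zeta_j$ values no site other than $x_j$. If both values in the first item are positive, $\zeta_j$ values $x_j$ at more than $h_j$, and hence more than $\gamma_{j-1}$ and $\gamma_j$ do.
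- The sites in the gap $(s_i,s_{i+1})$ are valued only by $\gamma_i$. Their largest value $o_i$ does not depend on $y$, and $o_i=m_i$ for all sufficiently small $\eta$. Here $o_i=0$ if the gap contains no site.

By Lemma 3.1, $S_\varepsilon$ converges to the second difference of this limiting problem. Let $S^\circ(y)$ be the second difference of the *reduced* problem, in which each $x_j$ has multiplicity one and the $\zeta_j$ are absent.

If one of the two values in the first item is zero for some $j$, both the limiting and the reduced problem split. In particular, $S^\circ(y)=0$ unless $|y_j|<h_j$ for all $j$.

Otherwise, an exchange argument shows that it is optimal, in all four problems, to serve the $n_j-1$ bidders $\zeta_j$ first. If no copy of $x_j$ remains, the problem splits. If two or more copies remain, it splits as well, because $\gamma_{j-1}$ and $\gamma_j$ can each have their own. Hence the limit of $S_\varepsilon$ is $S^\circ(y)$ if $(x_1,\dots,x_k)\in\mathcal T(X)$, and zero otherwise.

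*Step 4. Integration along the chain.* We claim that
$$\int_{\mathbb R^k}S^\circ(y)\,\mathrm dy=\prod_{i=0}^k\big(\min\{a_ih_i,b_{i+1}h_{i+1}\}-o_i\big)_+ .\tag{3.8}$$
Each bidder $\gamma_i$ can secure $o_i$ without competition, and these constants cancel in the second difference. What remains is a maximum weight matching on the path $\gamma_0,x_1,\gamma_1,\dots,x_k,\gamma_k$, whose edges have weights
$$w_{2j-1}=b_jh_j-o_{j-1}-(y_j)_-,\qquad w_{2j}=a_jh_j-o_j-(y_j)_+ .$$
Dropping the positive parts here only affects edges of nonpositive weight.

Let $d_i$ be the increase of the optimum when edge $i$ is added to edges $1,\dots,i-1$. Then $d_0=0$ and $d_i=(w_i-d_{i-1})_+$. Put $c_j=(b_jh_j-o_{j-1}-d_{2j-2})_+$. We have $d_{2j-1}=(c_j-(y_j)_-)_+$, and so $(y_j)_++d_{2j-1}=(c_j+y_j)_+$. Therefore
$$d_{2j}=\chi_j(c_j+y_j),\qquad c_{j+1}=\psi_j(c_j+y_j)\quad(j<k),$$
where
$$\chi_j(z)=(a_jh_j-o_j-z_+)_+,\qquad\psi_j(z)=(b_{j+1}h_{j+1}-o_j-\chi_j(z))_+ .$$
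The recursion starts from $c_1=(b_1h_1-o_0)_+$. Without $\gamma_0$, the same recursion starts from $c_1'=0$ and produces numbers $c_j'$. The marginal value of $\gamma_k$ is $d_{2k}$, so
$$S^\circ(y)=\chi_k(c_k'+y_k)-\chi_k(c_k+y_k).$$

The $\psi_j$ are nondecreasing and $\chi_k$ is nonincreasing. Thus $c_j\ge c_j'$ and $S^\circ\ge0$, and we may integrate one variable at a time. For a bounded monotone function $\psi$,
$$\int_{\mathbb R}\big(\psi(c+y)-\psi(c'+y)\big)\,\mathrm dy=(c-c')\big(\psi(\infty)-\psi(-\infty)\big).$$
The numbers $c_j$ and $c_j'$ depend only on $y_1,\dots,y_{j-1}$. Hence
$$\int S^\circ\,\mathrm dy_k=(c_k-c_k')(a_kh_k-o_k)_+$$
and, for $j=k-1,\dots,1$,
$$\int(c_{j+1}-c_{j+1}')\,\mathrm dy_j=(c_j-c_j')\big(\min\{a_jh_j,b_{j+1}h_{j+1}\}-o_j\big)_+ .$$
Since $c_1-c_1'=(b_1h_1-o_0)_+$, this proves (3.8).

*Step 5. Conclusion.* Apply dominated convergence on each of the finitely many cubes, and then let $\eta\to0$. We obtain the sum (2.1), restricted to tuples of prominent sites.

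This restriction removes no nonzero term. Indeed, in a nonzero term, $x_j$ is higher than every site in the two adjacent gaps, and $s_{j\pm1}$ is at distance at least $3\delta$ from $s_j$. So $x_j$ is prominent.

Thus $\lim_{\eta\to0}\lim_{\varepsilon\to0}I_{\varepsilon,\eta}=J$. The bound (3.7) gives $|J|\le Ch^*$ and $J\in\mathcal Z$. ∎

### 3.5. Auxiliary results

**Lemma 3.1.** *Let $X$ be a diagram. Suppose that $g_j^{(n)}(x)\to g_j(x)$ and $0\le g_j^{(n)}(x)\le\Omega(h)$ for all $x=(u,h)\in X$ and $j\le M$, where $\Omega(h)\to0$ as $h\to0$. Then $A(X;g_1^{(n)},\dots,g_M^{(n)})\to A(X;g_1,\dots,g_M)$.*

*Proof.* The two values differ by at most $\sum_j\sup_{x\in X}|g_j^{(n)}(x)-g_j(x)|$. This tends to zero, because only finitely many points lie above any positive height. ∎

**Lemma 3.2.** *Let $1<p,r<\infty$ and $x=(u,h)\in\mathbb H$.*

*(a) For each $v$ there is a constant $C_v$ such that $g(x,v)\le C_v\min\{\omega(h),1+h^{r-1}\}$.*

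*(b) For fixed $x,t,e,a$, as $H\to\infty$,*
$$g(x,(t+e,H+a))=h^r+rH^{r-1}h+H^{r-2}\Big\{r(r-1)\Big(ah-\frac{h^2}2\Big)-\frac\kappa2(u-t-e)^2+o(1)\Big\}.$$

*(c) If $H\ge1$ and $g(x,(t,H))>0$, then $\partial_Hg(x,(t,H))\le CH^{r-2}\omega(h)$, where $C$ depends only on $p$ and $r$.*

*Proof.* (a) We have $g(x,v)\le h^r+h_v^r-|h-h_v|^r$. This is at most $h^r+rh_v^{r-1}h$ if $h\le h_v$, and at most $h_v^r+rh_vh^{r-1}$ otherwise.

(b) The function $c=N^r$ is continuously differentiable, homogeneous of degree $r$ and even in its first argument. It is smooth near $(0,1)$, where its gradient is $(0,r)$ and its Hessian is $\operatorname{diag}(\kappa,r(r-1))$. Apply Taylor's formula to
$$g(x,(t+e,H+a))=h^r+H^r\Big\{c\Big(0,1+\frac aH\Big)-c\Big(\frac{t+e-u}H,1+\frac{a-h}H\Big)\Big\}.$$

(c) With $z=(t-u)/H$ and $y=h/H$, we have
$$\partial_Hg=H^{r-1}\big(r-\partial_2c(z,1-y)\big).$$
Positivity of $g$ implies $N(z,1-y)\le1+y$, and hence $N(z,1)\le1+2y$.

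The function $N(\cdot,1)$ is convex and even. At $0$ it has value $1$ and second derivative $p-1>0$. Therefore $z^2\le Cy$ whenever $y\le1$. Since $\partial_2c$ is smooth near $(0,1)$ and even in its first argument, there is a $y_0>0$ such that
$$r-\partial_2c(z,1-y)\le C(y+z^2)\le Cy\qquad\text{for }y\le y_0.$$
For $y>y_0$ we use $|\partial_2c|\le rN^{r-1}\le r(1+y)^{r-1}$, which gives the bound $Cy^r$. Altogether, $\partial_Hg\le CH^{r-1}(y+y^r)\le CH^{r-2}\omega(h)$. ∎

**Lemma 3.3.** *Let $1\le p,r\le\infty$, $X,V\in\mathcal D_r$ and $y>0$. As $t\to\infty$, the distance $W_r(X,V+\{(t,y)\})$ converges to the $\ell^r$-norm of the pair $(W_r(X,V),y)$. It never exceeds this limit.*

*Proof.* Leaving $(t,y)$ unmatched gives the upper bound. For the lower bound, consider a matching of bounded cost in which $(t,y)$ is matched to some $x=(u,h)\in X$. Then $|u-t|$ is bounded. Only finitely many points of $X$ lie above any positive height, so $h\to0$ as $t\to\infty$, uniformly over such matchings. Leaving both points unmatched raises the cost by at most $2h$, and the cost of the resulting matching is at least the asserted limit. ∎

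## References

[1] Aue, A., Hörmann, S., Horváth, L. and Reimherr, M. (2009). Break detection in the covariance structure of multivariate time series models. *Ann. Statist.* **37** 4046–4087.

[2] Bagchi, P., Majhi, S., Mitra, A. and Virk, Ž. (2026). Statistical inference for persistence diagrams via landmark embeddings: minimax theory and finite approximation. arXiv:2609.07691.

[3] Dette, H., Kokot, K. and Volgushev, S. (2020). Testing relevant hypotheses in functional time series via self-normalization. *J. R. Stat. Soc. Ser. B* **82** 629–660.

[4] Divol, V. and Lacombe, T. (2021). Understanding the topology and the geometry of the space of persistence diagrams via optimal partial transport. *J. Appl. Comput. Topol.* **5** 1–53.

[5] Dubey, P., Chen, Y. and Müller, H.-G. (2024). Metric statistics: exploration and inference for random objects with distance profiles. *Ann. Statist.* **52** 757–792.

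[6] Gehér, G. P., Titkos, T. and Virosztek, D. (2022). Isometric rigidity of Wasserstein tori and spheres. arXiv:2203.04054.

[7] Gorin, E. A. and Koldobskii, A. L. (1987). On potentials of measures in Banach spaces. *Siberian Math. J.* **28**.

[8] Krebs, J. and Rademacher, D. (2024). Two-sample tests for relevant differences in persistence diagrams. arXiv:2401.10349.

[9] Kwitt, R., Huber, S., Niethammer, M., Lin, W. and Bauer, U. (2015). Statistical topological data analysis – a kernel perspective. *Advances in Neural Information Processing Systems* **28**.

[10] Linde, W. (1986). Uniqueness theorems for measures in $L_r$ and $C_0(\Omega)$. *Math. Ann.* **274** 617–626.

[11] Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* **41** 3284–3305.

[12] Mileyko, Y., Mukherjee, S. and Harer, J. (2011). Probability measures on the space of persistence diagrams. *Inverse Problems* **27** 124007.

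[13] Shapley, L. S. (1962). Complements and substitutes in the optimal assignment problem. *Naval Res. Logist. Quart.* **9** 45–48.

[14] Tchitchek, S. and Tierny, J. (2026). Sierpiński–Knopp Wasserstein distance for persistence diagrams and applications to 2-Wasserstein approximation. arXiv:2609.01528.

[15] Turner, K., Mileyko, Y., Mukherjee, S. and Harer, J. (2014). Fréchet means for distributions of persistence diagrams. *Discrete Comput. Geom.* **52** 44–70.

[16] Turner, K. and Spreemann, G. (2019). Same but different: distance correlations between topological summaries. arXiv:1903.01051.

[17] van Delft, A. and Blumberg, A. J. (2024). Measures determined by their values on balls and Gromov–Wasserstein convergence. arXiv:2401.11125.

[18] Wu, L., Yen, I. E.-H., Xu, F., Ravikumar, P. and Witbrock, M. (2018). D2KE: from distance to kernel and embedding. arXiv:1802.04956.
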